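# Convex constrained strongly monotone equations with outlying Jacobian singular values: a derivative-free projection method with nearly optimal evaluation complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Halilu, Majumder, Waziri and Ahmed (2021) gave global and linear convergence theorems for a derivative-free projection method for convex constrained equations with a Lipschitz, strongly monotone mapping. The best known evaluation bounds for this class grow linearly either in the condition number $\kappa=L/c$ or in the dimension $n$. We replace both by
$$\chi=\min_{j\ge1} j\,\sigma_j/c\ \le\ \min\{\kappa,\,n+1\},$$
where $\sigma_j\ge c$ bounds the $j$-th singular value of the Jacobian almost everywhere. If the mapping is $L$-Lipschitz and $c$-strongly monotone on $\mathbb R^n$ and its zero is feasible, a new projection method converges Q-linearly. It attains relative accuracy $\varepsilon$ with $O(\chi\ln(2\kappa)\ln(2\kappa/\varepsilon))$ evaluations. The Jacobian may be discontinuous, and its singular vectors may vary from point to point. Conversely, for every nonincreasing profile of bounds $\sigma_j\ge2c$, deterministic methods need $\Omega(\chi/\ln^2(2\chi))$ evaluations to halve the error in high dimension. Only evaluations of the mapping are counted. The method also computes Gaussian centroids of polyhedra.

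*Keywords:* Monotone equations; Derivative free; Projection method; Singular values; Global convergence; Evaluation complexity

## 1. Introduction

We study the problem
$$F(a)=0,\qquad a\in\Omega, \tag{1}$$
where $\Omega\subseteq\mathbb R^n$ is a nonempty closed convex set and $F:\mathbb R^n\to\mathbb R^n$ is monotone:
$$(a-b)^T(F(a)-F(b))\ge0\qquad\forall a,b\in\mathbb R^n. \tag{2}$$
We write $\|\cdot\|$ for the Euclidean norm and $F_k=F(a_k)$. The singular values of a matrix $J$ are $\sigma_1(J)\ge\sigma_2(J)\ge\cdots$, continued by zeros.

Many derivative-free methods for (1) combine a conjugate gradient (CG) direction with the projection step of Solodov and Svaiter [21]. The CHCG method of Halilu et al. [8] is of this kind, and its direction comes from approximating the Jacobian by a multiple of the identity. Theorems 3.7 and 3.8 of [8] state global and Q-linear convergence when $F$ is nonexpansive, strongly monotone and satisfies an error bound. They give no bound on the number of evaluations. Gonçalves and Menezes [7] analysed a general framework of projection methods, and Hamiss et al. [9] obtained global convergence without Lipschitz continuity.

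For an $L$-Lipschitz, $c$-strongly monotone mapping, two kinds of quantitative results are known. Methods of extragradient type [12,20] need $O(\kappa\ln(1/\varepsilon))$ evaluations, where $\kappa=L/c$. In terms of $\kappa$ alone this is optimal; see [2]. Cutting plane methods [14,17] need a number of evaluations that is logarithmic in $\kappa$, but their bounds grow at least linearly in $n$.

Better bounds have required more structure. For symmetric positive definite linear systems, each large outlying eigenvalue costs CG only one more iteration [1]. Liu et al. [15] exploit decaying Hessian eigenvalues in minimization, for quadratics and for functions with a Lipschitz Hessian. Jiang and Mokhtari [10] prove superlinear rates for monotone equations with a Lipschitz Jacobian. The spectral acceleration of Azizian et al. [2] is local for nonlinear mappings. Lee et al. [13] obtain global acceleration from separate access to a gradient part and a remainder of $F$.

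We ask whether a few large singular values can be tolerated with none of this structure. A Lipschitz mapping is differentiable almost everywhere, so we may define
$$\sigma_j(F)=\max\Big\{c,\ \operatorname*{ess\,sup}_{a\in\mathbb R^n}\sigma_j(F'(a))\Big\},\qquad \chi=\min_{j\ge1}\frac{j\,\sigma_j(F)}{c}. \tag{3}$$
Taking $j=1$ and $j=n+1$ shows that $\chi\le\min\{\kappa,n+1\}$.

Our main result, Theorem 3.5, solves (1) with $O(\chi\ln(2\kappa)\ln(2\kappa/\varepsilon))$ evaluations. It assumes only solvability, Lipschitz continuity and strong monotonicity. The bound is always within logarithmic factors of the two classical ones, and it can be exponentially smaller than both (Section 4). We know of no earlier dimension-free bound of this type without smoothness of the Jacobian.

At the cost of further logarithms, no constant needs to be known (Corollary 3.6). Strong monotonicity can also be replaced by monotonicity and a global error bound (Corollary 3.7). Theorem 3.9 shows that, in high dimension and for profiles bounded below by $2c$, no deterministic method improves on $\chi$ by more than logarithmic factors.

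**Table 1.** Global guarantees for Lipschitz, strongly monotone equations. Logarithmic factors are omitted.

| Method | Further requirement | Evaluations |
|---|---|---|
| CHCG [8] | $L\le1$, error bound | not quantified |
| Extragradient type [12,20] | none | $\kappa$ |
| Cutting planes [14,17] | none | $n$ or more |
| Operator decomposition [13] | separate oracles for $F=\nabla\phi+S$ | $\sqrt{L_\phi/c}+L_S/c$ |
| This paper | none | $\chi$ |

Section 2 describes the method. Section 3 proves the upper and lower bounds. Section 4 gives examples, including signal recovery, and Section 5 concludes.

## 2. Preliminaries and algorithm

The Euclidean projection $P_\Omega$ satisfies
$$\|P_\Omega(a)-b\|\le\|a-b\|\qquad\forall a\in\mathbb R^n,\ b\in\Omega. \tag{4}$$
We use two further standard facts.

**(P1)** [3, Chapter 23]. Let $G$ be continuous and monotone on a Euclidean space, and let $\lambda>0$. The resolvent $R=(I+G/\lambda)^{-1}$ is single valued and everywhere defined. Both $R$ and $S=I-R$ are firmly nonexpansive. For $S$, this means
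$$\|S(y)-S(y')\|^2\le (y-y')^T(S(y)-S(y')).$$
Moreover, $S(0)$ depends continuously on $\lambda$, and $\|S(0)\|\le\|G(0)\|/\lambda$.

**(P2)** [16, Lemma 5.12]. A closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$.

A projection method needs a hyperplane that approximately separates the current point from the solution. In [8,21] it comes from a line search. We obtain it by averaging several cuts, each taken at the centroid of a truncated Gaussian measure.

Centroid cuts go back to Levin [14], and were used with log-concave priors in [6]. The averaging weights form an accuracy certificate in the sense of Nemirovski et al. [17]. Building a global method from subproblems on small balls follows Carmon et al. [5]. The new ingredient is Lemma 3.3, which bounds the number of cuts by the number of large singular values.

Both algorithms below stop as soon as they evaluate $F$ at a zero.

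---

**Algorithm 1: $\mathrm{Cut}(x,\rho,m)$**

**Input:** $x\in\mathbb R^n$, $\rho>0$, an integer $m\ge1$. Let $\gamma$ be the Gaussian measure $N(x,(4\rho^2/m)I)$. Set $C_0=\mathbb R^n$ and $\mathcal I=\emptyset$.

**Step 1:** For $i=1,\dots,m$, let $u_i$ be the centroid of $\gamma$ restricted to $C_{i-1}$. If $\|u_i-x\|\le\rho$, set $g_i=F(u_i)$ and add $i$ to $\mathcal I$. Otherwise set $g_i=u_i-x$. Put
$$C_i=C_{i-1}\cap\{z:\ g_i^T(u_i-z)\ge0\}.$$

**Step 2:** Choose weights $w_i\ge0$, $i\in\mathcal I$, with sum one, that minimize
$$\Gamma(w)=\sum_{i\in\mathcal I}w_i\,g_i^T(u_i-x)+\frac\rho2\Big\|\sum_{i\in\mathcal I}w_ig_i\Big\|. \tag{5}$$

**Step 3:** Return $\bar u=\sum_{i\in\mathcal I} w_iu_i$ and $\bar g=\sum_{i\in\mathcal I} w_ig_i$.

---

Since $u_1=x$, the set $\mathcal I$ is nonempty. By the product structure of $\gamma$,
$$u_i-x\in\operatorname{span}\{g_1,\dots,g_{i-1}\}. \tag{6}$$
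Each centroid is therefore an integral in fewer than $m$ dimensions. Only $O(m)$ vectors of length $n$ are stored.

---

**Algorithm 2: Gaussian centroid projection method (GCP)**

**Input:** $a_0\in\Omega$, $\beta>0$, positive integers $q,T,m$. Set $k=0$.

**Step 1:** Set $b=a_k$ and $D=\beta\|F_k\|$.

**Step 2:** Set $x_0=b$ and $\rho=2D/\sqrt T$. For $t=0,\dots,T-1$, compute $(\bar u_t,\bar g_t)=\mathrm{Cut}(x_t,\rho,m)$. If $\bar g_t=0$, set $b^+=P_\Omega(\bar u_t)$ and go to Step 4. Otherwise set
$$x_{t+1}=P_\Omega\Big(x_t-\frac\rho2\,\frac{\bar g_t}{\|\bar g_t\|}\Big). \tag{7}$$

**Step 3:** Set
$$b^+=P_\Omega\left(\frac{\sum_t\|\bar g_t\|^{-1}\bar u_t}{\sum_t\|\bar g_t\|^{-1}}\right).$$

**Step 4:** Replace $(b,D)$ by $(b^+,D/2)$. Return to Step 2 until this replacement has been made $q$ times for the current $k$.

**Step 5:** Set $a_{k+1}=b$, increase $k$ by one and go to Step 1.

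---

One iteration uses at most $1+qTm$ evaluations. The iterates $a_k$ are feasible. As in [8], trial points may lie outside $\Omega$.

## 3. Convergence analysis

**Assumption 3.1.** Problem (1) has a solution $a^*$, and there are constants $0<c\le L$ such that, for all $a,b\in\mathbb R^n$:

(A1) $\|F(a)-F(b)\|\le L\|a-b\|$;

(A2) $(a-b)^T(F(a)-F(b))\ge c\|a-b\|^2$.

**Remark 3.2.**

(a) These conditions make $a^*$ the only zero of $F$, and
$$c\|a-a^*\|\le\|F(a)\|\le L\|a-a^*\|. \tag{8}$$

(b) In [8], $L=1$, and the inequality $\eta\|a-a^*\|\le\|F(a)\|^2$ is also assumed near $a^*$. We do not use this condition. By (8) it cannot hold on a full neighbourhood of $a^*$.

(c) Throughout, $A=5\cdot10^5$ and $B=3\cdot10^4$. These values are not optimized. Constants hidden in $O(\cdot)$ in this section are absolute.

**Lemma 3.3.** *Let $F$ be monotone and $L$-Lipschitz. Let $r\ge0$ be an integer and $0<\ell\le L$, and suppose that $\sigma_{r+1}(F'(a))\le\ell$ for almost every $a$. If*
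$$m\ge A\big(1+r\ln(1+L/\ell)\big) \tag{9}$$
*and Algorithm 1 meets no zero of $F$, then its weights satisfy $\Gamma(w)\le B\ell\rho^2$.*

**Proof.** Replace $F$ by $u\mapsto F(x+su)/s$, where $s=2\rho/\sqrt m$. This preserves the hypotheses and divides both sides of the conclusion by $s^2$. We may therefore assume that $x=0$, that $\gamma$ is the standard Gaussian measure, and that $\rho^2=m/4$.

By (P2), every cut removes at least a quarter of the remaining mass. Hence
$$\gamma(C_m)\le(3/4)^m<e^{-m/4}. \tag{10}$$
Let $V=\operatorname{span}\{g_1,\dots,g_m\}$. Then $\dim V\le m$, and every $u_i$ lies in $V$ by (6). Also, $\gamma(C_m)$ equals the standard Gaussian measure of $C_m\cap V$ in $V$.

Suppose that the conclusion fails. We have
$$\Gamma(w)=\max_{z\in V,\ \|z\|\le\rho/2}\ \sum_{i\in\mathcal I}w_i\,g_i^T(u_i-z).$$
The minimax theorem then gives $z^\circ\in V$ with
$$\|z^\circ\|\le\rho/2,\qquad g_i^T(u_i-z^\circ)>B\ell\rho^2\quad(i\in\mathcal I). \tag{11}$$
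We shall construct a subset of $C_m\cap V$ whose measure contradicts (10).

*Step 1: restriction to $V$.* By Fubini's theorem, for almost every $v\in V^\perp$, the mapping $F$ is differentiable with $\sigma_{r+1}(F')\le\ell$ at almost every point of $v+V$. Fix such a $v$ with
$$19L\|v\|\le B\ell\rho/2,$$
taking $v=0$ if $V=\mathbb R^n$. Define $G:V\to V$ by $G(u)=P_VF(u+v)$.

The mapping $G$ is monotone and $L$-Lipschitz. Compression to a subspace does not increase singular values, so $\sigma_{r+1}(G')\le\ell$ almost everywhere on $V$. Since $g_i\in V$,
$$\|G(u_i)-g_i\|\le L\|v\|\qquad(i\in\mathcal I). \tag{12}$$

Let $R$ and $S$ be as in (P1). If $\|S(0)\|\le1.2\rho$ for $\lambda=B\ell$, take this value of $\lambda$. Otherwise, by (P1), we can take $\lambda>B\ell$ with $\|S(0)\|=1.2\rho$.

The mapping $R$ is bi-Lipschitz. For almost every $y\in V$, with $J=G'(R(y))$, we therefore have
$$R'(y)=(I+J/\lambda)^{-1},\qquad S'(y)=R'(y)J/\lambda.$$
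Both matrices have norm at most one, so $\sigma_i(S'(y))\le\min\{1,\sigma_i(J)/\lambda\}$. Also $\sigma_i(I+J/\lambda)\le1+\sigma_i(J)/\lambda$. Condition (9) implies $r\le m/B$. Thus
$$\operatorname{tr}S'(y)\le r+\frac{m\ell}{\lambda}\le\frac{2m}B, \tag{13}$$
$$|\det R'(y)|\ge(1+L/\lambda)^{-r}(1+\ell/\lambda)^{-m}\ge e^{-m/A-m/B}. \tag{14}$$

*Step 2: a likely event.* Let $y\sim N(0,4I_V)$ and $\zeta(y)=S(y)-S(0)$. By (P1),
$$0\le\|\zeta(y)\|^2\le y^T\zeta(y).$$
Gaussian integration by parts and (13) give
$$\mathbb E\,y^T\zeta(y)=4\,\mathbb E\operatorname{tr}S'(y)\le 32\rho^2/B.$$
Let $\mathcal E$ be the set of $y\in V$ satisfying the following conditions:

1. $y^T\zeta(y)\le\rho^2/100$;
2. $\|y\|\le16\rho$;
3. $|y^Th|\le\rho\|h\|/20$ for each $h\in\{z^\circ,S(0),u_1,\dots,u_m\}$.

By Markov's inequality, the first condition fails with probability at most $3200/B<1/8$. The second fails with probability at most $1/16$, because $\mathbb E\|y\|^2\le16\rho^2$. The Gaussian tail bound shows that the third fails with probability at most $2(m+2)e^{-m/12800}<1/16$. Hence $\mathbb P(\mathcal E)\ge3/4$. On $\mathcal E$,
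$$\|\zeta(y)\|\le0.1\rho,\qquad\|S(y)\|\le1.3\rho,\qquad y^TS(y)\le0.07\rho^2. \tag{15}$$

*Step 3: points that survive every cut.* Let $y\in\mathcal E$ and $z=R(y)=y-S(y)$. We claim that $(z+z^\circ)/2\in C_m$.

First let $i\in\mathcal I$, so that $\|u_i\|\le\rho$. Since $G(z)=\lambda S(y)$, (15) gives
$$G(z)^T(u_i-z)=\lambda S(y)^T\big(u_i-y+S(y)\big)\ge\lambda\big(\|S(y)\|^2-\rho\|S(y)\|-0.07\rho^2\big).$$
If $\lambda=B\ell$, the right side is at least $-0.32B\ell\rho^2$. If $\lambda>B\ell$, then $\|S(y)\|\ge1.1\rho$, and the right side is positive. Moreover $\|u_i-z\|\le19\rho$. Monotonicity of $G$ and (12) now yield
$$g_i^T(u_i-z)\ge G(z)^T(u_i-z)-19L\|v\|\rho\ge-B\ell\rho^2.$$
Adding (11) shows that $(z+z^\circ)/2$ satisfies the $i$-th cut.

Next let $i\notin\mathcal I$, so that $g_i=u_i$ and $\|u_i\|>\rho$. Then
$$u_i^T\,\frac{y-S(y)+z^\circ}2\le\frac{0.05+1.3+0.5}2\,\rho\|u_i\|<\|u_i\|^2.$$
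This cut is satisfied too, which proves the claim.

*Step 4: the measure of these points.* Write $y=2\xi$, so that $\xi$ is standard Gaussian on $V$. Define
$$\Phi(\xi)=\tfrac12\big(R(2\xi)+z^\circ\big)=\xi+h(\xi),\qquad h(\xi)=\tfrac12\big(z^\circ-S(2\xi)\big).$$
The mapping $\Phi$ is injective and Lipschitz, with $\Phi'(\xi)=R'(2\xi)$ almost everywhere. For $y\in\mathcal E$ we have $\|h(\xi)\|\le0.9\rho$ and
$$\xi^Th(\xi)=\tfrac14\big(y^Tz^\circ-y^TS(0)-y^T\zeta(y)\big)\le\tfrac{1.7}{80}\rho^2.$$
Consequently
$$\tfrac12\|\Phi(\xi)\|^2\le\tfrac12\|\xi\|^2+\tfrac12\rho^2=\tfrac12\|\xi\|^2+\tfrac m8.$$
By Step 3, $\Phi(\mathcal E/2)\subseteq C_m\cap V$. The change of variables formula and (14) give
$$\gamma(C_m)\ge\int_{\mathcal E/2}\frac{e^{-\|\Phi(\xi)\|^2/2}}{(2\pi)^{\dim V/2}}\,|\det\Phi'(\xi)|\,d\xi\ge\frac34\,e^{-m/8-m/A-m/B}>e^{-m/4}.$$
This contradicts (10). □

The next lemma turns this local certificate into global progress.

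**Lemma 3.4.** *Let Assumption 3.1 hold. Suppose that, for some $j\ge1$,*
$$T\ge A\,\frac{\sigma_j(F)}c,\qquad m\ge A\Big(1+(j-1)\ln\Big(1+\frac L{\sigma_j(F)}\Big)\Big). \tag{16}$$
*If $\|b-a^*\|\le D$ at the start of Step 2 of Algorithm 2, then $\|b^+-a^*\|\le D/2$.*

**Proof.** Put $\ell=\sigma_j(F)$ and $r=j-1$, and consider the $t$-th call of Algorithm 1. Convexity of the squared norm, (A2) and Lemma 3.3 give
$$c\|\bar u_t-a^*\|^2\le\sum_{i\in\mathcal I}w_i\,g_i^T(u_i-a^*)\le B\ell\rho^2+\bar g_t^T(x_t-a^*)-\frac\rho2\|\bar g_t\|. \tag{17}$$
By (16),
$$B\ell\rho^2=4B\ell D^2/T\le cD^2/4. \tag{18}$$
If some $\bar g_t$ vanishes, the conclusion follows from (17), (18) and (4).

Otherwise let $\nu_t=\bar g_t/\|\bar g_t\|$. From (4) and (7),
$$\|x_{t+1}-a^*\|^2\le\|x_t-a^*\|^2-\rho\,\nu_t^T(x_t-a^*)+\rho^2/4.$$
Summing over $t$, we obtain
$$\sum_{t=0}^{T-1}\Big(\nu_t^T(x_t-a^*)-\frac\rho2\Big)\le\frac{D^2}\rho-\frac{T\rho}4=0.$$
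Divide (17) by $\|\bar g_t\|$ and sum. This gives
$$c\sum_t\frac{\|\bar u_t-a^*\|^2}{\|\bar g_t\|}\le B\ell\rho^2\sum_t\frac1{\|\bar g_t\|}.$$
Convexity, (4) and (18) complete the proof. □

**Theorem 3.5.** *Let Assumption 3.1 hold and fix $j\ge1$. Run Algorithm 2 with $\beta=1/c$, $q=\lceil2\log_2(2\kappa)\rceil$, and the least integers $T,m$ satisfying (16). From every $a_0\in\Omega$, until the method stops at $a^*$, its iterates satisfy*
$$\|a_{k+1}-a^*\|\le\frac{\|a_k-a^*\|}{4\kappa},\qquad\|F_{k+1}\|\le\frac{\|F_k\|}{4\kappa}. \tag{19}$$
*For $0<\varepsilon<1$, both the error and the residual are reduced by the factor $\varepsilon$ within*
$$O\left(\frac{\sigma_j(F)}c\Big(1+(j-1)\ln\frac{2L}{\sigma_j(F)}\Big)\ln\frac{2\kappa}\varepsilon\right) \tag{20}$$
*evaluations of $F$. For an index $j$ attaining the minimum in (3), this is $O(\chi\ln(2\kappa)\ln(2\kappa/\varepsilon))$.*

**Proof.** By (8), the value $D=\|F_k\|/c$ in Step 1 bounds $\|a_k-a^*\|$. Applying Lemma 3.4 $q$ times gives
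$$\|a_{k+1}-a^*\|\le\frac{2^{-q}\|F_k\|}c\le\frac{\|F_k\|}{4\kappa^2c}.$$
Both inequalities in (19) follow from this and (8).

Thus $\lceil\ln(1/\varepsilon)/\ln(4\kappa)\rceil$ iterations suffice. Each costs at most $1+qTm$ evaluations, which gives (20). Finally,
$$1+(j-1)\ln(2L/\sigma_j(F))\le2j\ln(2\kappa).\qquad\square$$

The parameters can be found by a doubling search.

**Corollary 3.6.** *Under Assumption 3.1, there is a deterministic method that knows none of $c$, $L$ and $\sigma_j(F)$, and that finds $a\in\Omega$ with $\|F(a)\|\le\varepsilon\|F_0\|$ within $O(\chi\ln^4(2\kappa)\ln(2/\varepsilon))$ evaluations, for every $0<\varepsilon<1$.*

**Proof.** For any $v\ne0$, compute
$$\omega=\|F(a_0+v)-F_0\|/\|v\|\in[c,L].$$
Start at level $p=0$. A round at level $p$ runs one iteration of Algorithm 2 from the current point for every triple $(q,T,m)$ of powers of two with $qTm=2^p$, using $\beta=2^{q/2}/\omega$. If some output halves the residual, it becomes the current point. Otherwise $p$ is increased by one. A round costs $O((p+1)^22^p)$ evaluations.

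Let $q,T,m$ be the least powers of two satisfying $2^{q/2}\ge2\kappa$ and (16), with $j$ optimal in (3). Write $qTm=2^{p^*}$. Then $2^{p^*}=O(\chi\ln^2(2\kappa))$. Since $\chi\le\kappa$, also $p^*=O(\ln(2\kappa))$.

For this triple, $\beta\ge1/c$. By Lemma 3.4 and (8), its output has residual at most $L2^{-q}\beta\le\kappa2^{-q/2}\le1/2$ times the current one. Hence the level never exceeds $p^*$.

The unsuccessful rounds cost $O((p^*+1)^22^{p^*})$ evaluations in total. At most $\lceil\log_2(1/\varepsilon)\rceil$ successful rounds are needed. □

**Corollary 3.7.** *Let $F$ be monotone and $L$-Lipschitz, and let the solution set $Z$ of (1) be nonempty. In place of (A2), assume that $c\operatorname{dist}(a,Z)\le\|F(a)\|$ on $\mathbb R^n$, where $0<c\le L$. Given $c$, $L$ and the numbers in (3), one can generate feasible iterates that converge to a point of $Z$ and satisfy*
$$\operatorname{dist}(a_{k+1},Z)\le\tfrac12\operatorname{dist}(a_k,Z),$$
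*with $O(\chi\ln^2(2\kappa))$ evaluations per iterate.*

**Proof.** The mapping $u\mapsto F(u)+\frac c4(u-a_k)$ is $\frac c4$-strongly monotone. Its parameters $\kappa$ and $\chi$ are at most five times those of $F$. By (P1) it has a zero $z$, and $\|z-a_k\|\le\operatorname{dist}(a_k,Z)$. The error bound gives $\operatorname{dist}(z,Z)\le\|z-a_k\|/4$.

Apply one iteration of Theorem 3.5 to this mapping on $\mathbb R^n$, starting from $a_k$. It yields $b$ with $\|b-z\|\le\|a_k-z\|/4$. Set $a_{k+1}=P_\Omega(b)$.

The stated contraction follows from (4). Also $\|a_{k+1}-a_k\|\le\frac54\operatorname{dist}(a_k,Z)$. The sequence is therefore Cauchy, and its limit lies in the closed set $Z$. □

We now show that $\chi$ is the right quantity. The construction starts from the maximum-of-coordinates example of Nemirovsky and Yudin [18], regularized on the simplex as in Nesterov [19]. Our regularizer is not a gradient. It is designed to reveal one coordinate per evaluation while keeping the sum of the singular values small.

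**Lemma 3.8.** *For every integer $d\ge2$ there is a monotone, $1$-Lipschitz mapping $K:\mathbb R^d\to\mathbb R^d$ with the following properties.*

*(i) If $1\le k\le d$ and $x_i=0$ for all $i\ge k$, then $K_i(x)=0$ for all $i>k$.*

*(ii) Wherever $K$ is differentiable, $\sum_j\sigma_j(K'(x))\le9\ln^2(d+1)$.*

*(iii) The solution of $x+68d\,K(x)=0$ has all its coordinates in $[-85,-51]$.*

**Proof.** Put $\alpha=1/(2\ln(d+1))\le1/2$ and
$$\psi(p,b)=\frac{p^{1+\alpha}b^{1-\alpha}}{1-\alpha}\qquad(p\ge0,\ b>0).$$
This function is $C^1$, convex in $p$ and concave in $b$. Hence $(\psi_p,-\psi_b)$ is a monotone mapping.

Let $\Delta$ be the unit simplex of $\mathbb R^d$. For $p\in\Delta$, define $b_{d+1},\dots,b_1$ by
$$b_{d+1}=\frac1d,\qquad b_i-b_{i+1}=\psi_b(p_i,b_i)=p_i^{1+\alpha}b_i^{-\alpha}. \tag{21}$$
The function $b\mapsto b-p_i^{1+\alpha}b^{-\alpha}$ is strictly increasing and unbounded. Thus (21) determines $b_i\ge b_{i+1}$ uniquely and continuously in $p$. With $t_i=p_i/b_i$, we have
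$$t_i^{1+\alpha}=1-\frac{b_{i+1}}{b_i}<1,\qquad b_i-b_{i+1}=p_it_i^\alpha\le p_i,\qquad0\le\psi_p(p_i,b_i)\le3b_i. \tag{22}$$
In particular $b_i\le1+1/d$. Define a continuous mapping $H:\Delta\to\mathbb R^d$ by
$$H_i(p)=\psi_p(p_i,b_i)+5p_i+8\sum_{l<i}p_l+\frac{3i}d.$$
Then $0\le H_i\le17$.

For two points of $\Delta$, let $\delta$ denote the difference of corresponding quantities, and put
$$E_i=\delta\psi_p(p_i,b_i)\,\delta p_i-\delta\psi_b(p_i,b_i)\,\delta b_i\ge0.$$
Since $\delta b_{d+1}=0$, (21) gives
$$\sum_i\delta\psi_b(p_i,b_i)\,\delta b_i=\sum_i(\delta b_i-\delta b_{i+1})\,\delta b_i\ge\tfrac12(\delta b_1)^2\ge0.$$
Since $\sum_i\delta p_i=0$, the linear part of $H$ contributes $5\|\delta p\|^2-4\|\delta p\|^2$ to $\delta H^T\delta p$. Therefore
$$\delta H^T\delta p\ge\|\delta p\|^2+\sum_iE_i. \tag{23}$$

Let $K(x)$ be the point $p\in\Delta$ such that
$$(H(p)-x)^T(p'-p)\ge0\qquad\forall p'\in\Delta. \tag{24}$$
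It exists by Brouwer's theorem and is unique by (23). Adding (24) for two values of $x$ gives
$$\delta x^T\delta p\ge\|\delta p\|^2+\sum_iE_i. \tag{25}$$
So $K$ is monotone and $1$-Lipschitz.

(i) Condition (24) says that $H_i(p)-x_i$ is minimal at every index in the support of $p$. Let $p$ solve the analogous problem on the face $\{p\in\Delta:p_i=0\text{ for }i>k\}$. Then $b_{k+1}=1/d$. For $i>k$, (22) gives
$$H_k(p)\le3\Big(\frac1d+p_k\Big)+5p_k+8(1-p_k)+\frac{3k}d=8+\frac{3(k+1)}d\le H_i(p).$$
Since $x_k=x_i=0$, the indices $i>k$ do not lower the minimum. Hence $p$ solves (24), and $K(x)=p$.

(ii) Let $K$ be differentiable at $x$. Put $p=K(x)$, $W_i=t_i^{1-\alpha}/\alpha$ and $W=\operatorname{diag}(W_i)$. Fix $v\in\mathbb R^d$ and let $z=K'(x)v$.

If $p_i=0$, then $K_i$ has a minimum at $x$, so $z_i=0$. If $p_i>0$, then $\psi$ is smooth near $(p_i,b_i)$, and $\psi_{pp}(p_i,b_i)\ge1/W_i$. For the pair $x$, $x+sv$, integration along a segment gives, as $s\to0$,
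$$E_i=\int_0^1\big(\psi_{pp}\,(\delta p_i)^2-\psi_{bb}\,(\delta b_i)^2\big)\ge\big(1/W_i-o(1)\big)(\delta p_i)^2.$$
Divide (25) by $s^2$ and let $s\to0$. We obtain $\sum_{p_i>0}z_i^2/W_i\le v^Tz$. By the Cauchy–Schwarz inequality,
$$\sum_{p_i>0}z_i^2/W_i\le\sum_iW_iv_i^2.$$
This holds for every $v$, so $K'(x)=W^{1/2}CW^{1/2}$ for a matrix $C$ of norm at most one. Hence
$$\sum_j\sigma_j(K'(x))\le\|W^{1/2}\|_{\mathrm F}\,\|CW^{1/2}\|_{\mathrm F}\le\operatorname{tr}W.$$

It remains to bound the trace. By (22),
$$\sum_it_i^{1+\alpha}\le\sum_i\ln\frac{b_i}{b_{i+1}}\le\ln(d+1).$$
Note that $d^{2\alpha}\le e$. If $t_i\ge1/d$, then $t_i^{1-\alpha}\le e\,t_i^{1+\alpha}$. Otherwise $t_i^{1-\alpha}\le\sqrt e/d$. Thus
$$\operatorname{tr}W\le2\ln(d+1)\big(e\ln(d+1)+\sqrt e\big)\le9\ln^2(d+1).$$

(iii) The solution $x$ exists and is unique by (P1). Put $p=K(x)$. Substituting $x=-68dp$ into (24) gives $p=P_\Delta(-H(p)/(68d))$.

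Let $\bar H$ be the mean of the numbers $H_i(p)$. The vector with entries
$$\frac1d+\frac{\bar H-H_i(p)}{68d}\in\Big[\frac3{4d},\frac5{4d}\Big]$$
lies in $\Delta$ and differs from $-H(p)/(68d)$ by a multiple of $(1,\dots,1)^T$. It is therefore the projection $p$. Multiplying by $-68d$ proves (iii). □

**Theorem 3.9.** *Let $c>0$ and $s_1\ge s_2\ge\cdots\ge2c$, and put $\chi_s=\min_jjs_j/c$. Let $N\ge1$ be an integer with*
$$2500\,N\ln^2(2N+1)\le\chi_s.$$
*Take $n\ge3N+1$, $\Omega=\mathbb R^n$ and $a_0=0$. For every deterministic method that uses at most $N$ evaluations, there is a mapping $F$ satisfying Assumption 3.1 with $L=s_1$ and with $\sigma_j(F)\le s_j$ for all $j$, on which the output $\hat a$ satisfies*
$$\|\hat a-a^*\|>\tfrac12\|a_0-a^*\|.$$

**Proof.** Let $d=2N$, and let $K$ be given by Lemma 3.8. For a matrix $U\in\mathbb R^{n\times d}$ with orthonormal columns $v_1,\dots,v_d$, set
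$$F(a)=c\big(a+68d\,UK(U^Ta)\big).$$
This mapping is Lipschitz and $c$-strongly monotone. By (ii), almost everywhere,
$$\sigma_j(F'(a))\le c+\frac{1224\,cN\ln^2(2N+1)}j\le\frac{s_j}2+\frac{c\chi_s}{2j}\le s_j.$$
In particular $F$ is $s_1$-Lipschitz. Its zero is $a^*=Ux^*$, where $x^*$ is the point in (iii).

We choose $U$ by the resisting oracle argument of [18]. We may assume that exactly $N$ queries are made. When the $k$-th query $y_k$ arrives, choose a unit vector $v_k$ orthogonal to $y_1,\dots,y_k$ and to $v_1,\dots,v_{k-1}$. All later columns will also be orthogonal to $y_k$.

The vector $U^Ty_k$ is thus already determined, and it vanishes from coordinate $k$ onwards. By (i), the answer $F(y_k)$ depends only on $v_1,\dots,v_k$. After the output is given, choose $v_{N+1},\dots,v_d$ orthogonal to all queries and to $\hat a$. This is possible because $n\ge3N+1$. All answers agree with the resulting $F$.

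The last $N$ coordinates of $U^T\hat a$ vanish. By (iii),
$$\frac{\|\hat a-a^*\|^2}{\|a^*\|^2}\ge\frac{\sum_{i>N}(x_i^*)^2}{\sum_i(x_i^*)^2}\ge\frac{51^2}{51^2+85^2}=\frac9{34}>\frac14.\qquad\square$$

**Remark 3.10.** Suppose that $r\ge1$ singular values are bounded by $L$ and the others by $\ell$, where $L\ge\ell\ge2c$. By Theorems 3.5 and 3.9, the deterministic complexity in high dimension is
$$\min\{L,(r+1)\ell\}/c,$$
up to logarithmic factors in $\kappa$ and $1/\varepsilon$. Once $L\ge(r+1)\ell$, the size of the outliers matters only logarithmically, while their number multiplies the cost. For CG on symmetric positive definite linear systems, their number only adds to the cost [1].

## 4. Examples and applications

The comparisons in this section are between proved bounds. We report no numerical experiments.

### 4.1. A stiff direction that rotates

Let $G$ be any $1$-strongly monotone, $2$-Lipschitz mapping on $\mathbb R^n$, and let $\Omega=\mathbb R^n$. For $M\ge2$, set
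$$F(a)=G(a)+\theta(\|a\|)\frac a{\|a\|},\qquad\theta(t)=\min\{1,\,M\max\{t-1,0\}\},$$
where the second term is zero at the origin.

That term is the gradient of a convex function. Its Jacobian has one radial eigenvalue, equal to $0$ or $M$, and its other eigenvalues lie in $[0,1]$. Thus we may take $c=1$ and $L=M+2$, the Lipschitz constant is at least $M$, and $\sigma_2(F)\le3$. Hence $\chi\le6$. Every direction is stiff at some point, so no fixed proper subspace contains the stiff directions.

Theorem 3.5 gives $O(\ln M\,\ln(M/\varepsilon))$ evaluations in every dimension. For $n=M$, the extragradient and cutting plane bounds are both at least of order $M$.

### 4.2. Applications in signal recovery

Suppose that a signal is observed as $w\approx\varphi(Qa)$. Here $Q\in\mathbb R^{k\times n}$, and the sensor response $\varphi:\mathbb R^k\to\mathbb R^k$ is monotone and $1$-Lipschitz. The response may saturate or couple different sensors, so it need be neither smooth nor a gradient.

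A regularized form of the monotone recovery equation of Juditsky and Nemirovski [11] is
$$F(a)=Q^T(\varphi(Qa)-w)+ca+\nabla h(a)=0. \tag{26}$$
The penalty $h$ is convex with an $L_h$-Lipschitz gradient, for example a Huber approximation of $\tau\|a\|_1$. Put $\ell_0=c+L_h$.

Wherever the first term of (26) has a Jacobian $J$, we have $|u^TJv|\le\|Qu\|\|Qv\|$ for all $u,v$. Hence $J=Q^TCQ$ with $\|C\|\le1$. The product inequality for singular values gives
$$\sigma_{2i-1}(F)\le\ell_0+\sigma_i(Q)^2.$$
If $i_0\le k+1$ is the first index with $\sigma_{i_0}(Q)^2\le\ell_0$, then
$$\chi\le4i_0\,\ell_0/c.$$

For instance, let $\|Q\|=1$, $c\le1/2$ and $L_h=O(c)$, so that the standard bound on $\kappa$ is of order $1/c$.

- If $\sigma_i(Q)\le i^{-\nu}$ with $\nu>1/2$, then $\chi=O(c^{-1/(2\nu)})$.
- If the singular values of $Q$ decay geometrically at a fixed rate, then $\chi=O(\ln(1/c))$. The number of evaluations is then polylogarithmic in $1/c$ and $1/\varepsilon$, for all $n$ and $k$.

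The method of Corollary 3.6 attains these orders, up to logarithms, from values of $F$ alone.

## 5. Conclusion

We have shown that a solvable convex constrained equation with a Lipschitz, strongly monotone mapping on $\mathbb R^n$ can be solved with $\min_jj\sigma_j(F)/c$ evaluations, up to logarithmic factors. This turns the qualitative conclusions of [8] into a global bound that improves on the condition number and dimension bounds whenever the singular values decay fast enough. For deterministic methods in high dimension, and for profiles bounded below by $2c$, the bound is optimal up to logarithms.

The result concerns a new method and does not give a faster rate for CHCG itself. Its constants are large, and we have not analysed the arithmetic cost of the centroids. The proof uses only $u_1=x$, property (6), and the removal of a quarter of the mass by each cut, so it leaves room for sampled centroids as in [4]. An inexpensive implementation and the exact logarithmic factors remain open.
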